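# The learning advantage of conjugate states for pure and low-rank states

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed precision, joint measurements on $\rho\otimes\rho^*$ learn all displacement amplitudes of a $d$-dimensional state from $O(\log d)$ samples. King, Wan and McClean used nearly maximally mixed states to prove that few-copy measurements without $\rho^*$ need exponentially more, and asked what happens for nearly pure states. We determine the size of the advantage at every rank. For prime $d$, fixed precision $\varepsilon\le 1/12$ and a fixed number of copies per measurement, the adaptive sample complexity without $\rho^*$ for states of rank at most $r$ is $\min\{r\sqrt d,d\}$, up to logarithmic factors. The exponential advantage therefore survives for pure states, but is quadratically smaller than for mixed states. For single-copy measurements we also obtain the dependence on precision, $\tilde\Theta(r\sqrt d/\varepsilon^2)$, when $(r/\sqrt d)^{1/10}\log d\le\varepsilon\le1/12$. The single-copy results extend to qubits. At fixed precision, all Pauli expectation values of a pure $n$-qubit state can be learned from $2^{n/2}\operatorname{poly}(n)$ copies without quantum memory, and this exponent is optimal. These are bounds on samples; one classical step of the algorithm uses exhaustive search.

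## I. Introduction

The cost of learning many properties of a quantum state depends sharply on which measurements are available [2]. Two-copy measurements learn the magnitudes of all Pauli expectation values of $n$ qubits from $O(n)$ samples, whereas single-copy measurements need $\Omega(2^n)$ [3–5]. King, Wan and McClean [1] found a subtler separation for the displacement operators of a qudit. Here the useful second register holds the complex conjugate $\rho^*$, and at sufficiently fine precision a fixed number of ordinary copies cannot replace it. Related lower bounds have since been proved for many qudits [6], for bosonic modes [7] and for restricted entangled measurements [8].

To our knowledge, the hard instances in these bounds are all highly mixed. The ideal output of a quantum simulation, however, is often pure. In their discussion of sensor arrays, the authors of Ref. [1] leave open whether their advantage persists for nearly pure states, where methods such as classical shadows might suffice. Conjugates are known to help with a different pure-state task, testing whether a state is real [10]. For the present task, pure-state classical shadows [9] use $\tilde O(d)$ single-copy measurements at fixed precision. They reach $\tilde O(\sqrt d)$ samples only by measuring about $\sqrt d$ copies jointly.

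In this work we answer the question with matching upper and lower bounds. Purity does help: $\tilde O(\sqrt d)$ *single-copy* measurements suffice at fixed precision. It helps no further, even with adaptive measurements on any fixed number of copies. As the rank $r$ grows, the cost rises linearly until it reaches the mixed-state value at $r\approx\sqrt d$.

The algorithm rests on a primitive that works for every state. It estimates all $d^2$ overlaps of $\rho$ with its displaced versions at essentially the cost of the single overlap in distributed inner product estimation [11]. It builds on the collision statistics used there and in single-copy stabilizer testing [12], and on multilevel Monte Carlo [13]. To pass from overlaps to amplitudes we adapt the hypothesis-state idea of Refs. [1, 5, 14].

The lower bounds use random low-rank states with a slightly tilted covariance. Their closest precedents are the bounds for purity testing [4] and for mixedness testing with single copies [15]. We control the learner's posterior with transportation inequalities, which handle general rank and multi-copy measurements together. They also let us continue past the point at which the learner can already detect that the state has low rank.

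## II. Necessity of conjugate states at low rank

Throughout, $d$ is a sufficiently large prime unless qubits are specified. The symbols $c,C$ denote positive absolute constants, and a tilde hides powers of $\log d$. Let $X$ and $Z$ be the shift and clock operators, and let $\omega=e^{2\pi i/d}$. For $x=(q,p)\in\mathbb Z_d^2$, put
$$W_x=\omega^{qp/2}X^qZ^p,$$
where $1/2$ is taken modulo $d$. These are the displacement operators of Ref. [1] up to known signs.

**Definition 1.** The *displacement amplitudes* and *displacement overlaps* of $\rho$ are
$$y_x=\operatorname{Tr}(W_x\rho),\qquad c_x=\operatorname{Tr}(\rho W_x\rho W_x^\dagger).$$

**Task 1.** Given copies of a state of rank at most $r$, estimate every $y_x$ to precision $\varepsilon$, with overall success probability at least $2/3$.

A *$K$-copy protocol* makes a sequence of arbitrary measurements on $\rho^{\otimes K}$. It may choose them adaptively, and it keeps only classical information between them. This is the model of Ref. [1].

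**Theorem 1.** Let $1\le r\le d$, $K<d$ and $C/\sqrt d\le\varepsilon\le1/12$. Any $K$-copy protocol for Task 1 makes at least
$$c\,e^{-24K\varepsilon}\min\left\{\frac{r\sqrt d}{K^{5/2}\log d},\ \frac{d}{K^2\varepsilon^2}\right\}$$
measurements, even if only the magnitudes $|y_x|$ are required.

The proof is in Appendix D.2. In the range $K\le1/(12\varepsilon)$ treated in Ref. [1], the exponential prefactor is bounded below by a constant. Since $O(\log d/\varepsilon^4)$ copies of $\rho\otimes\rho^*$ suffice [1], the case $r=1$ gives an exponential advantage for pure states.

The dependence on $r$ and $d$ cannot be improved beyond logarithms.

**Theorem 2.** Task 1 can be solved with $\tilde O(r\sqrt d/\varepsilon^2+r^2/\varepsilon^4)$ single-copy measurements, made in two nonadaptive batches. The same holds if the rank promise is replaced by the promise that the $r$ largest eigenvalues of $\rho$ sum to at least $1-\varepsilon/2$.

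The algorithm is in Appendix C. For $r\ge\sqrt d$ one can instead use the generalized Clifford shadows of Ref. [1], which need $O(d\log d/\varepsilon^2)$ copies. Combining these bounds gives our main conclusion.

**Corollary.** Fix $K$ and $0<\varepsilon\le1/12$. Uniformly in $1\le r\le d$, the sample complexity of Task 1 for $K$-copy protocols is $\tilde\Theta(\min\{r\sqrt d,d\})$.

The main ingredient of Theorem 2 needs no promise on the state.

**Theorem 3.** For any $\rho$ and $0<\eta\le1$, all $d^2$ displacement overlaps can be estimated to precision $\eta$, with probability $0.9$, from $\tilde O(\sqrt d/\eta+1/\eta^2)$ nonadaptive single-copy measurements. The classical processing takes time $\operatorname{poly}(d,1/\eta)$.

The idea is that $c_x$ is a Fourier coefficient of the function $z\mapsto|y_z|^2$. One measurement setting accesses only about $d$ of its $d^2$ values, but a suitable random set of that size gives an unbiased estimate of every Fourier coefficient. Large values of $|y_z|$ require many settings with few shots each, and small values require few settings with many shots each. Appendix B treats all of these scales together.

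For pure states $c_x=|y_x|^2$. Theorem 3 alone then gives all the magnitudes, nonadaptively and in time $\operatorname{poly}(d,1/\varepsilon)$.

## III. Resolving the precision

The first term in Theorem 1 does not capture the factor $\varepsilon^{-2}$ in Theorem 2. For single copies we recover it in a range that includes polynomially small $\varepsilon$.

**Theorem 4.** Suppose $(r/\sqrt d)^{1/10}\log d\le\varepsilon\le1/12$. Any adaptive single-copy protocol for Task 1 uses $\Omega(r\sqrt d/\varepsilon^2)$ copies. This remains true if only magnitudes are required and single copies of $\rho^*$ are also available.

The proof is in Appendix D.3. In this range the bound matches Theorem 2 up to logarithms. Thus the expression $\sqrt d/\varepsilon^2$, which Ref. [1] obtains at fixed $K$ as a lower bound for mixed states, is the single-copy complexity for pure states up to logarithms.

## IV. Application 1: Pauli observables

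**Theorem 5.** Theorems 2, 3 and 4, and Theorem 1 with $K=1$, also hold when $d=2^n$ and the $W_x$ are the $n$-qubit Pauli operators.

The changes to the proofs are in Appendix E. At fixed $\varepsilon\le1/12$, Pauli shadow tomography without quantum memory therefore takes $\tilde\Theta(\min\{r2^{n/2},2^n\})$ copies. The familiar $2^n$ barrier [3–5] requires rank about $2^{n/2}$.

## V. Application 2: Signals over a weak background

Consider a pure signal mixed with an unknown background of weight $\delta$, at fixed precision $\varepsilon\le1/20$. If $\delta\le\varepsilon/2$, Theorem 2 learns all amplitudes from $\tilde O(\sqrt d)$ single copies.

This tolerance is optimal up to a constant. Learning the amplitudes of $(1-\delta)|0\rangle\langle0|+\delta\sigma$ with $\delta=20\varepsilon$ gives those of an arbitrary state $\sigma$ to precision $1/20$. By Theorem 3 of Ref. [1], that takes $\Omega(d)$ single copies.

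## VI. Conclusions and outlook

The advantage of conjugate states does not depend on hiding the signal in a nearly maximally mixed state. In prime dimension it is exponential at every rank, and at fixed precision and fixed $K$ its size is now known up to logarithms.

Several questions remain. We have not determined the optimal dependence on $\varepsilon$ for $K>1$, or below the range of Theorem 4. Our hard states are random, and we do not claim that small circuits prepare them. It would also be useful to replace the exhaustive search in Algorithm 2 by an efficient procedure at general rank.

## Appendix A: Background

### 1. Displacement operators

Write $[(q,p),(q',p')]=pq'-qp'$. Then $W_z^\dagger=W_{-z}$ and $W_uW_zW_u^\dagger=\omega^{[u,z]}W_z$. Expanding $\rho=d^{-1}\sum_zy_zW_z^\dagger$ gives
$$\sum_z|y_z|^2\le d,\qquad c_x=\frac1d\sum_z\omega^{[x,z]}|y_z|^2.\tag{A1}$$
For each $S\in SL_2(\mathbb Z_d)$ there is a Clifford unitary $U_S$ with $U_SW_zU_S^\dagger=W_{Sz}$ [16].

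The *covariant measurement with fiducial state $\phi$* has effects $d^{-1}W_u|\phi\rangle\langle\phi|W_u^\dagger$. The same expansion shows that its outcome $u$ satisfies
$$\mathbb E\,\omega^{-[u,z]}=y_z\,\overline{\langle\phi|W_z|\phi\rangle}.\tag{A2}$$

**Fact 1.** Let $T_z$ be a projective unitary representation of $\mathbb Z_d^2$ with $T_zT_{z'}=\omega^{k[z,z']}T_{z'}T_z$, where $k\ne0$ modulo $d$. For every unit vector $v$ and all coefficients $a_z$,
$$\sum_z|\langle v|T_z|v\rangle|^2\le d,\qquad\Big\|\sum_za_zT_z\Big\|\le\sqrt d\,\|a\|_2.$$

Indeed, the finite Stone–von Neumann theorem gives $T_{q,p}\cong W_{kq,p}\otimes I$ up to phases. Both bounds then follow from Hilbert–Schmidt orthogonality on the first factor.

### 2. Information inequalities

For nonnegative vectors let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. The function $h^2$ is jointly convex. If $p$ is a probability vector, normalizing $q$ at most doubles $h(p,q)$. If $p\le Mq$ with $M\ge1$, then
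$$\sum_u\Big(p_u\log\frac{p_u}{q_u}-p_u+q_u\Big)\le(2+\log M)\,h^2(p,q).\tag{A3}$$
This follows termwise from $s\log s-s+1\le(2+\log\max\{s,1\})(\sqrt s-1)^2$.

**Fact 2 [17, 18].** Let $\gamma$ be the standard complex Gaussian measure on $\mathbb C^N$. Any probability measure $\mu$ can be coupled to $\gamma$ so that $\mathbb E\|G-G'\|^2\le\mathrm{KL}(\mu\|\gamma)$. If $\gamma$ is instead uniform on the unit sphere of $\mathbb C^N$, the bound is $\mathrm{KL}(\mu\|\gamma)/(N-1)$.

## Appendix B: Learning displacement overlaps

### 1. The measurement

In prime dimension the stabilizer bases correspond to disjoint lines of phase space, so they sample the amplitudes in a strongly correlated way. We instead use Clifford images of a wave packet.

Let $m=\lfloor\sqrt d/20\rfloor$ and $B=\{1,\dots,m\}^2$. Let $\phi$ be the uniform superposition over $\Gamma=\{0,\dots,\lfloor\sqrt d\rfloor\}$. For $b=(q,p)$, its amplitude is
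$$\varphi(b)=\langle\phi|W_b|\phi\rangle=\omega^{qp/2}\chi(b),\qquad\chi(b)=\mathbb E_{j\in\Gamma}\,1_\Gamma(j+q)\,\omega^{pj}.$$
On $B$ we have $|\chi-1|\le(1+2\pi)/20<1/2$.

A *setting* is a uniformly random $S\in SL_2(\mathbb Z_d)$. A *shot* is the covariant measurement with fiducial state $U_S\phi$. From its outcome $u$, compute for each $z=Sb\in SB$
$$\hat y_z=\omega^{-[u,z]}\big/\,\overline{\varphi(b)}.$$
Then $|\hat y_z|\le2$, and $\mathbb E\hat y_z=y_z$ by (A2).

Next draw signs $\beta_{z,1},\beta_{z,2}\in\{\pm1\}$ with means $\frac14\operatorname{Re}\hat y_z$ and $\frac14\operatorname{Im}\hat y_z$, all independent given $u$. Index them by $i=(z,1)$ or $(z,2)$ with $z\neq0$, and let $J_S$ be the set of indices observed in setting $S$.

Each index lies in $J_S$ with probability $\zeta=m^2/(d^2-1)=\Theta(1/d)$. When observed, $\beta_i$ has mean $\mu_i=\frac14\operatorname{Re}y_z$ or $\frac14\operatorname{Im}y_z$. In particular its marginal law does not depend on $S$. Let $V^S$ be the covariance matrix of the signs from one shot, given $S$.

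**Lemma 6.** For every real vector $a$, each of
$$\operatorname{Var}_S\sum_{i\in J_S}a_i,\qquad\mathbb E_S\sum_{i,i'\in J_S}a_ia_{i'}V^S_{ii'},\qquad\mathbb E_S\sum_{i,i'\in J_S}a_ia_{i'}(V^S_{ii'})^2$$
is at most $C\|a\|_2^2\log^2(d)/d$.

*Proof.* We split sums over $b=(q,p)$ and $b'=(q',p')$ in $B$ according to whether $[b,b']=0$.

*Parallel pairs.* Since $m^2<d$, these are the integer solutions of $pq'=qp'$. Grouping them by primitive direction shows that their number is
$$N_0\le\sum_{s,t\le m}\frac{m^2}{\max(s,t)^2}=O(d\log d).$$
Each $Sb$ is uniform over the nonzero vectors. Hence for any function $f$,
$$\mathbb E_S\sum_{[b,b']=0}|f(Sb)f(Sb')|\le\frac{N_0\|f\|_2^2}{d^2-1}.\tag{B1}$$
This bounds the contribution of parallel pairs in all three estimates below.

*Nonparallel pairs.* For a function $\kappa$ on $B\times B$, let $\|\kappa\|_*$ be the infimum of $\sum_l|\alpha_l|$ over decompositions
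$$\kappa=\sum_l\alpha_lf_l(q,p')g_l(p,q'),\qquad|f_l|,|g_l|\le1.$$
This norm is submultiplicative under pointwise products and dominates the supremum norm. We claim there are coefficients $\lambda_t$ such that, for every $F$,
$$\mathbb E_S\sum_{[b,b']\ne0}\kappa(b,b')F(Sb,Sb')=\sum_{t\in\mathbb Z_d}\lambda_t\sum_{z,z'}\omega^{t[z,z']}F(z,z'),\qquad\sum_t|\lambda_t|\le\frac{2N_0\|\kappa\|_*}{d(d^2-1)}.\tag{B2}$$

To prove this, set $k(j)=\sum_{[b,b']=j}\kappa(b,b')$. The group $SL_2(\mathbb Z_d)$ has order $d(d^2-1)$ and acts simply transitively on pairs with a given nonzero symplectic product. So the left side gives $F(z,z')$ the weight $k([z,z'])/(d(d^2-1))$ when $[z,z']\neq0$, and weight zero otherwise.

For a single product $\kappa=fg$, the Fourier coefficients of $k$ have absolute sum
$$\frac1d\sum_t\Big|\sum_{q,p'}f(q,p')\omega^{tqp'}\Big|\,\Big|\sum_{p,q'}g(p,q')\omega^{-tpq'}\Big|\le N_0,$$
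by Cauchy–Schwarz and Parseval. Replacing $k(0)$ by zero adds at most $N_0$. This proves (B2).

*First estimate.* Put $f(z)=a_{z,1}+a_{z,2}$ and $f(0)=0$. Since $|SB|$ is fixed, we may subtract the mean of $f$ over nonzero $z$. Apply (B2) with $\kappa=1$ and $F(z,z')=f(z)f(z')$. The term $t=0$ vanishes. For $t\ne0$ the matrix $(\omega^{t[z,z']})$ is $d$ times a unitary. The contribution is therefore $O(\log d/d)\|a\|_2^2$.

*Second estimate.* Put $f(z)=a_{z,1}-\mathrm i\,a_{z,2}$. Given $S$, the variance of $\sum a_i\beta_i$ is at most
$$\sum_{i\in J_S}a_i^2+\mathbb E\Big|\sum_{z\in SB}f(z)\hat y_z\Big|^2.$$
The first term averages to $\zeta\|a\|_2^2$. For the second, (A2) gives $\mathbb E\,\hat y_z\overline{\hat y_{z'}}=y_{z-z'}\overline{\kappa(b,b')}$, where
$$\kappa(b,b')=\omega^{q'p'}\,\omega^{-(qp'+pq')/2}\,\frac{\chi(b-b')}{\chi(b)\overline{\chi(b')}}.$$
We bound the $\|\cdot\|_*$ norm factor by factor.

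- The first phase has norm at most $e^{2\pi m^2/d}$, by its Taylor series. The second has norm one.
- Expanding $1_\Gamma$ in characters gives $\|\chi(b-b')\|_*=O(\log d)$.
- We have $\chi(b)-1=\mathbb E_j[(1_\Gamma(j+q)-1)\omega^{pj}+(\omega^{pj}-1)]$. The first summand vanishes for all but $m$ values of $j$, and the second is at most $2\pi m/\sqrt d$ in modulus. So $\|\chi(b)-1\|_*<1/2$, and the geometric series gives $\|1/\chi(b)\|_*\le2$. The same holds for $b'$.

Thus $\|\kappa\|_*=O(\log d)$. By (B2) it remains to show that each matrix $(y_{z-z'}\omega^{t[z,z']})$ has norm at most $d$.

This matrix equals $\sum_wy_wT_w$, where $T_w|z\rangle=\omega^{t[w,z]}|z+w\rangle$. For $t\ne0$, apply Fact 1 with $k=2t$, together with (A1). For $t=0$ its eigenvalues are $d\operatorname{Tr}(\rho W_uRW_u^\dagger)$, where $R=d^{-1}\sum_wW_w$ is the unitary $|j\rangle\mapsto|-j\rangle$.

*Third estimate.* For nonparallel $z,z'$, (A2) gives
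$$(V^S_{ii'})^2\le3\big(|y_{z-z'}|^2+|y_{z+z'}|^2+|y_z|^2|y_{z'}|^2\big).$$
The right side is a symmetric matrix with row sums $O(d)$, so its norm is $O(d)$. By (B2) with $\kappa=1$, both points lie in $SB$ with probability $O(\log d/d^2)$. ∎

The next lemma says that, for bounding variances, we may treat the different indices as independent.

**Lemma 7.** Draw one setting and take $N$ shots. For real $g$ on $\{\pm1\}^N$ and fixed real $|s_i|\le1$, put
$$F(g)=\frac{16}{\zeta d}\sum_{i\in J_S}s_i\,g(\beta_i^{(1)},\dots,\beta_i^{(N)}).$$
Let $\mathbb E_\mu$ denote expectation over independent signs of mean $\mu$. Then
$$\mathbb EF(g)=\frac{16}d\sum_is_i\,\mathbb E_{\mu_i}g,\qquad\operatorname{Var}F(g)\le\frac{C\log^2d}{d}\sum_i\mathbb E_{\mu_i}g^2.$$

*Proof.* The mean is immediate. Put $\sigma_i^2=1-\mu_i^2\ge15/16$. Expand $g$ in the orthonormal basis $\prod_{l\in A}(\beta^{(l)}_i-\mu_i)/\sigma_i$, $A\subseteq[N]$. The coefficients $\hat g_i(A)$ do not depend on $S$.

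The shots are independent given $S$. Up to the bounded prefactor, the variance is therefore
$$\operatorname{Var}_S\sum_{i\in J_S}s_i\hat g_i(\emptyset)+\sum_{A\ne\emptyset}\mathbb E_S\sum_{i,i'\in J_S}s_is_{i'}\hat g_i(A)\hat g_{i'}(A)\Big(\frac{V^S_{ii'}}{\sigma_i\sigma_{i'}}\Big)^{|A|}.$$
Apply the three estimates of Lemma 6 to $A=\emptyset$, $|A|=1$ and $|A|\ge2$, respectively. In the last case take absolute values and use $|V^S_{ii'}|\le\sigma_i\sigma_{i'}$. Summing over $A$ by Parseval proves the claim. ∎

### 2. The estimator

Let $\bar\beta_j$ be the mean of the first $2^j$ signs in a string, and define
$$t_j=\sqrt{16\log d/2^j},\qquad g_j=\bar\beta_j^{\,2}\,1\{|\bar\beta_j|\ge t_j\}.$$
Since $t_0>1$, we have $g_0=0$. Let $g_*$ be the average of $\beta^{(l)}\beta^{(l')}$ over distinct $l,l'\le N_*$.

**Algorithm 1: Estimating displacement overlaps.**

**Input:** Copies of $\rho$ and a precision $d^{-1/2}\le\eta\le1$.

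**Output:** An unbiased estimate of every $c_x$.

1. Set $k=\lceil\log_2\eta^{-2}\rceil$ and $N_*=\lceil2\sqrt d/\eta\rceil\ge2^k$.
2. For each $j=1,\dots,k$, draw $2^{k-j}$ settings and take $2^j$ shots in each.
3. Draw one more setting and take $N_*$ shots.
4. Given $x$, put $s_{z,1}=s_{z,2}=\cos(2\pi[x,z]/d)$. Let $\bar F_j$ be the average of $F(g_j-g_{j-1})$ over the settings at level $j$. Output
$$\frac1d+\sum_{j=1}^k\bar F_j+F(g_*-g_k),$$
where the last term uses the data from step 3.

*Proof of Theorem 3.* We have $\mathbb E_\mu g_*=\mu^2$. The means telescope to $1/d+(16/d)\sum_is_i\mu_i^2$, which is $c_x$ by (A1).

By Hoeffding's inequality, $|\bar\beta_j-\mu|\le t_j/2$ except with probability $2/d^2$. On this event, if $|\bar\beta_j|<t_j$ then $|\mu|\le3t_j/2$, and otherwise $|\mu|\ge t_j/2$. In both cases $|g_j-\mu^2|\le\frac32t_j|\mu|$. Together with the variance formula for a U-statistic, this gives
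$$\mathbb E_\mu(g_j-\mu^2)^2\le\frac94t_j^2\mu^2+\frac2{d^2},\qquad\mathbb E_\mu(g_*-\mu^2)^2\le\frac{4\mu^2}{N_*}+\frac2{N_*(N_*-1)}.$$

There are fewer than $2d^2$ indices, $\sum_i\mu_i^2\le d/16$, and $2^k\le2d$. Lemma 7 therefore yields
$$\operatorname{Var}F(g_j-g_{j-1})=O(2^{-j}\log^3d),\qquad\operatorname{Var}F(g_*-g_k)=O(\eta^2\log^3d).$$
The output has variance $O(\eta^2\log^4d)$ and uses $k2^k+N_*=\tilde O(\sqrt d/\eta)$ copies.

Average $O(\log^4d)$ runs and take the median of $O(\log d)$ such averages. All $d^2$ estimates are then accurate with probability $0.9$. For $\eta<d^{-1/2}$, replace each run by the average of $\lceil1/(d\eta^2)\rceil$ runs at precision $d^{-1/2}$. This costs $\tilde O(\eta^{-2})$ copies. ∎

## Appendix C: From overlaps to amplitudes

**Algorithm 2: Learning displacement amplitudes at low rank.**

**Input:** Copies of $\rho$, a rank bound $r$ and a precision $\varepsilon$.

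**Output:** An estimate of every $y_x$, including its phase.

1. Use Theorem 3 with $\eta=\varepsilon^2/(16r)$ to obtain estimates $\hat c_x$.
2. By classical search, find a state $\sigma$ with $|c_x(\sigma)-\hat c_x|\le\eta$ for all $x$.
3. Take $O(r\log d/\varepsilon^4)$ further copies. For each, draw $g$ from the centered complex Gaussian law of covariance $\sigma$, reweighted by $\|g\|^4$. Perform the covariant measurement with fiducial state $\phi=g/\|g\|$.
4. If $c_x(\sigma)\le2\eta$, output $0$. Otherwise output a median of means, taken separately for real and imaginary parts, of
$$\omega^{-[u,x]}\langle\phi|W_x|\phi\rangle/\tau_x,\qquad\text{where }\tau_x=\mathbb E|\langle\phi|W_x|\phi\rangle|^2.$$

*Proof of Theorem 2.* Suppose step 1 succeeds. Then $\rho$ itself is feasible in step 2, and any solution satisfies $|c_x(\sigma)-c_x|\le2\eta$.

**Case 1:** $c_x(\sigma)\le2\eta$. Let $\rho_0\le\rho$ be the part of $\rho$ on its $r$ largest eigenvalues. The operator $\rho_0^{1/2}W_x\rho_0^{1/2}$ has rank at most $r$, so
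$$|\operatorname{Tr}(\rho_0W_x)|^2\le r\operatorname{Tr}(\rho_0W_x\rho_0W_x^\dagger)\le rc_x\le4r\eta=\varepsilon^2/4.$$
Since $\operatorname{Tr}(\rho-\rho_0)\le\varepsilon/2$, we get $|y_x|\le\varepsilon$.

**Case 2:** $c_x(\sigma)>2\eta$. Wick's formula gives
$$\tau_x=\frac{|\operatorname{Tr}(\sigma W_x)|^2+c_x(\sigma)}{1+\operatorname{Tr}\sigma^2}\ge\eta.$$
By (A2), the estimator in step 4 has mean $y_x$. Its second absolute moment is $1/\tau_x\le1/\eta$. Hence $O(\log d/(\eta\varepsilon^2))$ copies suffice for all such $x$, with probability $0.9$. ∎

## Appendix D: Sample complexity lower bounds

Every measurement can be refined to one with rank-one effects, so we assume this form. Sums over outcomes are integrals when the outcome set is continuous.

### 1. The hard states

Put $\theta=6\varepsilon\le1/2$ and $\Sigma_0=I$. For $x\ne0$, put $E_x=(W_x+W_x^\dagger)/2$ and $\Sigma_x=I+\theta E_x$. For a standard complex Gaussian $d\times r$ matrix $G$, define
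$$\rho_{x,G}=\frac{\Sigma_x^{1/2}GG^\dagger\Sigma_x^{1/2}}{\operatorname{Tr}(\Sigma_xGG^\dagger)}.$$
Let $P_x$ be the law of the protocol's transcript when $G$ is drawn once and the unknown state is $\rho_{x,G}$.

If $\|M\|\le3/2$, then $\operatorname{Tr}(MGG^\dagger)/(dr)$ has mean $\operatorname{Tr}M/d$ and variance at most $3/(dr)$. Fix $x\ne0$ and recall that $\varepsilon\ge C/\sqrt d$. By Chebyshev's inequality, with probability $0.99$ the amplitude $y_x$ is within $\varepsilon/4$ of $3\varepsilon$ for $\rho_{x,G}$, and within $\varepsilon/4$ of zero for $\rho_{0,G}$. Comparing the estimate of $|y_x|$ with $3\varepsilon/2$ shows that a successful protocol satisfies
$$\mathrm{TV}(P_0,P_x)\ge0.3\qquad\text{for every }x\ne0.\tag{D1}$$
Below, $\mathbb E_x$ averages over nonzero $x$.

### 2. Entangled measurements without $\rho^*$

Theorem 1 will follow from a proposition saying that the learner cannot notice if $G$ is redrawn before each measurement. Let $\Omega=\mathbb E\rho_{0,G}^{\otimes K}$.

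**Proposition 8.** Consider a $K$-copy protocol with $T$ measurements. Let $Q_0$ be its transcript law when each measurement acts on a fresh copy of $\Omega$. Then
$$\mathrm{TV}(P_0,Q_0)\le\frac{CK^{5/2}\,T\log d}{r\sqrt d}.$$

*Proof of Theorem 1 using Proposition 8.* Suppose $T$ is below the stated bound. Let $Q_x$ be the transcript law on fresh blocks proportional to $(\Sigma_x^{1/2})^{\otimes K}\Omega\,(\Sigma_x^{1/2})^{\otimes K}$.

Given blocks from an untilted source, apply a filter whose successful Kraus operator is $\big(\sqrt{\Sigma_x/(1+\theta)}\big)^{\otimes K}$, and pass the successful blocks to the protocol. This produces $P_x$ from the source $\rho_{0,G}^{\otimes K}$, and $Q_x$ from the source $\Omega$.

Each attempt succeeds with probability at least $((1-\theta)/(1+\theta))^K\ge e^{-3\theta K}$. By Markov's inequality, $\lceil100e^{3\theta K}T\rceil$ attempts suffice with probability $0.99$. Applying Proposition 8 to this longer protocol gives $\mathrm{TV}(P_x,Q_x)\le0.03$ for every $x$, including $x=0$, if $c$ is small enough.

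It remains to compare $Q_0$ and $Q_x$. The operator $\Omega$ is a linear combination of permutations, so it commutes with $\Sigma_x^{\otimes K}$. The likelihood ratio of an outcome with vector $v$ is thus $F/\mathbb E_0F$. Here $F=\langle v'|\Sigma_x^{\otimes K}|v'\rangle$, the vector $v'$ is $\Omega^{1/2}v$ normalized, and $\mathbb E_0$ averages over outcomes on $\Omega$. The relative entropy for one measurement is
$$\log\mathbb E_0F-\mathbb E_0\log F\le\mathbb E_0\frac{(F-1)^2}F\le e^{2\theta K}\,\mathbb E_0(F-1)^2.$$

Expand $\Sigma_x^{\otimes K}-I$ into tensor products of $I$, $W_x$ and $W_{-x}$. The coefficients sum to $(1+\theta)^K-1$. A term with $k$ nonidentity factors satisfies the hypothesis of Fact 1, since $0<k<d$. Minkowski's inequality gives
$$\mathbb E_x(F-1)^2\le\frac d{d^2-1}\big((1+\theta)^K-1\big)^2.$$
The history under $Q_0$ does not depend on $x$. By the chain rule,
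$$\mathbb E_x\mathrm{KL}(Q_0\|Q_x)\le2T(K\theta)^2e^{4\theta K}/d.$$
For small $c$, Pinsker's inequality gives an $x\neq 0$ with $\mathrm{TV}(Q_0,Q_x)\le0.1$. This contradicts (D1). ∎

*Proof of Proposition 8.* Normalize $G$ to lie on the unit sphere of $\mathbb C^{dr}$. For a fixed measurement, let $p_G$ and $q$ be the outcome laws on $(GG^\dagger)^{\otimes K}$ and on $\Omega$. We first show that
$$p_G\le(dr)^Kq,\qquad h^2(p_G,p_{G'})\le K\|G-G'\|^2,\qquad\mathbb E_Gh^2(p_G,q)\le CK^2/r.\tag{D2}$$

The vector $G^{\otimes K}$ purifies $(GG^\dagger)^{\otimes K}$. Its average is maximally mixed on a symmetric subspace of dimension at most $(dr)^K$, which gives the first bound. Monotonicity of fidelity gives $h^2\le2(1-|\langle G,G'\rangle|^K)$, and hence the second.

The third bound is trivial unless $r\ge4K^2$. In that case use
$$\mathbb E(GG^\dagger)^{\otimes k}=\frac{r^k}{dr(dr+1)\cdots(dr+k-1)}\sum_{\pi\in S_k}r^{\mathrm{cyc}(\pi)-k}\,\pi,$$
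where $\mathrm{cyc}$ counts cycles. The nonidentity terms in the sum have total norm at most $\prod_{j<k}(1+j/r)-1$. For a unit vector $v$, let $f=\langle v|(GG^\dagger)^{\otimes K}|v\rangle$. Taking $k=K$ and $k=2K$ gives $\mathbb Ef^2\le(1+CK^2/r)(\mathbb Ef)^2$. This bounds the expected $\chi^2$ divergence, which dominates $h^2$.

Now let $I_t$ be the mutual information between $G$ and the first $t$ outcomes, and put $\Lambda=2+K\log(dr)$. Given these outcomes, couple the posterior $G$ to a uniform $G'$ using Fact 2. For the next measurement, averaging over histories gives
$$\mathbb E\,h^2(p_G,p_{G'})\le\frac{KI_t}{dr-1}.\tag{D3}$$
By (A3), (D2) and the triangle inequality,
$$I_{t+1}-I_t\le\mathbb E\,\mathrm{KL}(p_G\|q)\le2\Lambda\Big(\frac{CK^2}r+\frac{KI_t}{dr-1}\Big).$$
We may assume $2\Lambda KT\le dr-1$, since otherwise the proposition is trivial. The recursion then gives $I_t\le C\Lambda K^2t/r$ for $t\le T$.

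Under $P_0$, the next outcome has law $\bar p=\mathbb E[p_G\mid\text{history}]$. By convexity, (D3) also bounds $\mathbb Eh^2(\bar p,q)$. Using (A3) and the chain rule,
$$\mathrm{KL}(P_0\|Q_0)\le\Lambda\sum_{t<T}\frac{KI_t}{dr-1}\le\frac{C\Lambda^2K^3T^2}{dr^2}.$$
Pinsker's inequality completes the proof. ∎

### 3. Single copies and the dependence on precision

Beyond about $r\sqrt d$ copies, collisions reveal that $G$ is fixed. We therefore compare the true source with one that remembers earlier outcomes.

Build subspaces $\mathcal V_t$ from the transcript, starting with $\mathcal V_0=0$, and let $\Pi_t$ project onto $\mathcal V_t$. Call the next outcome, a unit vector $u$, *new* if $\|\Pi_tu\|^2\le1/2$. If it is new, set $\mathcal V_{t+1}=\mathcal V_t+\mathbb Cu$. Otherwise leave the subspace unchanged.

Let $\Pi'_t$ project onto $\Sigma_x^{1/2}\mathcal V_t$, and put
$$M_{x,t}=r\Sigma_x+\alpha\,\Sigma_x^{1/2}\Pi'_t\Sigma_x^{1/2},\qquad\alpha=1-\frac1{dr}.$$
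Let $\tilde P_x$ be the transcript law when copy $t+1$ is in the state $M_{x,t}/\operatorname{Tr}M_{x,t}$.

**Proposition 9.** For every $x$, including zero, and every single-copy protocol with $T\le d/\log^2d$ measurements,
$$\mathrm{KL}(P_x\|\tilde P_x)\le\frac{CT\log d}{d}+\frac{CT^{5/2}\log^3d}{r^2d^{3/2}}.$$

*Proof of Theorem 4 using Proposition 9.* Measuring $\rho^*$ is equivalent to measuring $\rho$ with the conjugated effects, so we may ignore $\rho^*$.

Suppose $T\le cr\sqrt d/\varepsilon^2$. The hypothesis on $\varepsilon$ implies $r\le\sqrt d$ and
$$T\le r^{4/5}d^{3/5}/\log^2d\le d/\log^2d.$$
Proposition 9 then gives $\mathrm{TV}(P_x,\tilde P_x)=o(1)$ uniformly in $x$.

Fix a history of length $t$, and write $\Pi=\Pi_t$ and $\Pi^\perp=I-\Pi$. With inverses taken on $\mathcal V_t$, block multiplication gives
$$\Sigma_x^{1/2}\Pi'_t\Sigma_x^{1/2}=\Sigma_x\Pi(\Pi\Sigma_x\Pi)^{-1}\Pi\Sigma_x=\Pi+\theta(E_x-\Pi^\perp E_x\Pi^\perp)+\theta^2R_x.$$
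Here $R_x=\Pi^\perp E_x\Pi(\Pi\Sigma_x\Pi)^{-1}\Pi E_x\Pi^\perp$ has rank at most $t$ and norm at most $2$.

Let the next measurement have effects $w_u|u\rangle\langle u|$, and put $f_x(u)=\langle u|M_{x,t}|u\rangle/r\in[1/2,3]$. By (A3), the relative entropy between the two outcome laws is at most
$$\frac Cd\sum_uw_u\big(f_x(u)-f_0(u)\big)^2.$$
Fact 1, applied to $u$ and $\Pi^\perp u$, shows that the terms linear in $\theta$ have mean square $O(\theta^2/d)$ over $x$. For the remaining term, $\sum_uw_u\langle u|R_x|u\rangle^2\le\operatorname{Tr}R_x^2\le4t$.

The history under $\tilde P_0$ does not depend on $x$, so
$$\mathbb E_x\mathrm{KL}(\tilde P_0\|\tilde P_x)\le C\Big(\frac{T\theta^2}d+\frac{T^2\theta^4}{dr^2}\Big).$$
For small $c$, Pinsker's inequality now contradicts (D1). ∎

*Proof of Proposition 9.* Write $\Sigma=\Sigma_x$, so that $I/2\le\Sigma\le3I/2$ and $\operatorname{Tr}\Sigma=d$. Let $\gamma$ be the Gaussian law of $G$, and let $\mu_t$ be its posterior after $t$ outcomes.

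*Step 1: An approximate posterior.* Fix a history of length $t$ and the next measurement $\{w_u|u\rangle\langle u|\}$. Let $\hat u$ be $\Sigma^{1/2}u$ normalized, and put
$$q_u=\frac{w_u\langle u|\Sigma|u\rangle}d,\qquad a_u=\frac{\|\hat u^\dagger G\|^2}r,\qquad N_G=\frac{\operatorname{Tr}(\Sigma GG^\dagger)}{dr}.$$
Then $\sum_uq_u\hat u\hat u^\dagger=\Sigma/d$. Given $G$, outcome $u$ has probability $q_ua_u/N_G$, and $a_u/N_G\le2d$.

For new $u$, the bounds on $\Sigma$ give $\|(I-\Pi'_t)\hat u\|^2\ge1/6$. Let $e_u$ be this projected vector normalized. It follows that
$$\sum_{u\text{ new}}q_ue_ue_u^\dagger\le\frac9dI,\qquad\sum_{u\text{ not new}}q_u\le2\sum_uq_u\|\Pi_tu\|^2\le\frac{3t}d.$$

Put $b_u=1-\alpha+\alpha\|e_u^\dagger G\|^2/r$ for new $u$, and $b_u=1$ otherwise. Note that $b_u\ge d^{-2}$. Let $\nu_t$ have density $\prod_{s\le t}b_{u_s}$ with respect to $\gamma$.

The vectors $e_{u_s}$ along the history form an orthonormal basis of $\Sigma^{1/2}\mathcal V_t$. Hence $\nu_t$ is a probability measure. Under it, the rows of $G$ in any orthonormal basis extending these vectors are independent and centered, and
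$$\mathbb E_{\nu_t}GG^\dagger=rI+\alpha\Pi'_t.\tag{D4}$$

*Step 2: Estimates under the prior.* Write $\|f\|_q^2=\sum_uq_uf_u^2$. In this norm, the maps $G\mapsto\sqrt a$ and $G\mapsto\sqrt b$ are $3/\sqrt{dr}$-Lipschitz. Also $\|\sqrt{a/N_G}-\sqrt a\|_q^2=(1-\sqrt{N_G})^2$, whose mean under $\gamma$ is at most $3/(dr)$. We claim that
$$\mathbb E_\gamma\|\sqrt b\|_q^2=1,\qquad\mathbb E_\gamma\|\sqrt a-1\|_q^2\le\frac1r,\qquad\mathbb E_\gamma\|\sqrt a-\sqrt b\|_q^2\le\frac{C(t+1)}{dr}.$$

The first is immediate, and the second holds because $a_u$ has mean $1$ and variance $1/r$. In the third, outcomes that are not new contribute at most $3t/(dr)$, and replacing $\alpha$ by $1$ costs $O(1/(dr))$.

For new $u$, the rows $\hat u^\dagger G$ and $e_u^\dagger G$ are standard Gaussian vectors with correlation $\varrho_u=\|(I-\Pi'_t)\hat u\|$. Expand the Euclidean norm, a $1$-Lipschitz function, in Hermite polynomials and use $1-\varrho^k\le k(1-\varrho)$. This gives
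$$\mathbb E_\gamma\big(\|\hat u^\dagger G\|-\|e_u^\dagger G\|\big)^2\le1-\varrho_u\le\|\Pi'_t\hat u\|^2.$$
The $q$-average of the right side is at most $3t/(2d)$, which proves the claim.

*Step 3: Comparing the posteriors.* Let $I_t=\mathbb E\,\mathrm{KL}(\mu_t\|\gamma)$. Fact 2 and the Lipschitz bounds transfer Step 2 to the true joint law of $G$ and the history:
$$\begin{aligned}
\mathbb E\big\|\sqrt{a/N_G}-1\big\|_q^2&\le C\Big(\frac1r+\frac{I_t}{dr}\Big),\\
\mathbb E\big\|\sqrt{a/N_G}-\sqrt b\big\|_q^2&\le\frac{C(t+1+I_t)}{dr},\\
\mathbb E\Big(1-\sum_uq_ub_u\Big)&\le6\sqrt{\frac{I_t}{dr}}.
\end{aligned}\tag{D5}$$
The first line and (A3) give $I_{t+1}-I_t\le C\log d\,(1/r+I_t/(dr))$. Hence $I_t\le Ct\log d/r$ for $t\le T$.

The true joint law is $\gamma\prod_s(q_{u_s}a_{u_s}/N_G)$. Compare it with the probability law $\gamma\prod_s(q_{u_s}b_{u_s})$, whose conditional law given the history is $\nu_t$. The relative entropy between these joint laws is at least $D_t:=\mathbb E\,\mathrm{KL}(\mu_t\|\nu_t)$. By (A3) and the last two lines of (D5),
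$$D_t\le\sum_{s=1}^t\mathbb E\log\frac{a_{u_s}}{N_Gb_{u_s}}\le\frac{Ct^{3/2}\log^2d}{r\sqrt d}.\tag{D6}$$

*Step 4: Comparing the next outcomes.* For Hermitian $H$ with $\|H\|\le3/2$ and $0\le s\le c$, we have
$$\log\mathbb E_{\nu_t}\exp\Big(s\big[\operatorname{Tr}(G^\dagger HG)-\mathbb E_{\nu_t}\operatorname{Tr}(G^\dagger HG)\big]\Big)\le Cs^2r\operatorname{Tr}H^2.\tag{D7}$$
This is the Hanson–Wright argument [19], applied to the independent rows of $G$. Their squared norms are mixtures of Gamma laws of shapes $r$ and $r+1$, which bounds the diagonal part. Each row has a density of $L^2$ norm at most $\sqrt2$ relative to the Gaussian, so the rows are uniformly subgaussian. Decoupling and Gaussian comparison therefore reduce the off-diagonal part to a sum of $r$ independent scalar Gaussian chaoses. Cauchy–Schwarz combines the two parts.

Put $\lambda_u=\mathbb E_{\mu_t}a_u$ and $\tilde\lambda_u=\mathbb E_{\nu_t}a_u\in[1,2]$, and define
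$$\vartheta_u=\frac{\lambda_u-\tilde\lambda_u}{\lambda_u+\tilde\lambda_u},\qquad\Delta=\sum_uq_u\vartheta_u(\lambda_u-\tilde\lambda_u),\qquad H=d\sum_uq_u\vartheta_u\hat u\hat u^\dagger.$$
Then $\|H\|\le3/2$ and $\operatorname{Tr}H^2\le\frac32d\sum_uq_u\vartheta_u^2\le\frac32d\Delta$. The means of $\operatorname{Tr}(G^\dagger HG)$ under $\mu_t$ and $\nu_t$ differ by $dr\Delta$. The variational formula for relative entropy and (D7) give
$$s\,dr\Delta\le\mathrm{KL}(\mu_t\|\nu_t)+Cs^2dr\Delta.$$
Choosing $s$ to be a small constant yields
$$h^2(q\lambda,q\tilde\lambda)\le\Delta\le\frac{C\,\mathrm{KL}(\mu_t\|\nu_t)}{dr}.$$

The true law of the next outcome is $\bar p=\mathbb E_{\mu_t}[qa/N_G]$. By convexity, $h^2(\bar p,q\lambda)\le\mathbb E_{\mu_t}(1-\sqrt{N_G})^2$. By (D4), normalizing $q\tilde\lambda$ gives exactly the next outcome law $\tilde p$ under $\tilde P_x$.

Averaging over histories, we obtain $\mathbb Eh^2(\bar p,\tilde p)\le C(1+D_t)/(dr)$. Since $\bar p\le4d\,\tilde p$, (A3) and the chain rule give
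$$\mathrm{KL}(P_x\|\tilde P_x)\le C\log d\sum_{t<T}\frac{1+D_t}{dr}.$$
Substituting (D6) completes the proof. ∎

## Appendix E: Qubit Pauli operators

*Proof of Theorem 5.* Let $d=2^n$, and read $\omega^{[z,z']}$ as the commutation sign of the Hermitian Pauli operators $W_z$ and $W_{z'}$. Equations (A1) and (A2) remain valid.

For a setting, choose a uniformly random stabilizer basis. Let $J_S$ consist of the $d-1$ nonidentity Pauli operators diagonal in it. Given the measured eigenvalues, draw independent signs whose means are one quarter of those eigenvalues. Then $\mu_z=y_z/4$ and $\zeta=1/(d+1)$. For distinct nonzero $z,z'$,
$$\Pr(z,z'\in J_S)=\frac{1+\omega^{[z,z']}}{(d+1)(d+2)}.$$

The diagonal terms in Lemma 6 contribute $O(\|a\|_2^2/d)$. The remaining terms are bounded as follows.

1. For the first estimate, center $a$ and use that the matrix of commutation signs has norm $d$.
2. For the second, put $A=\sum_za_zW_z$. Anticommuting pairs cancel in $A^2$. The sum of $a_za_{z'}\operatorname{Tr}(\rho W_zW_{z'})$ over commuting pairs is therefore $\operatorname{Tr}(\rho A^2)\le d\|a\|_2^2$.
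3. For the third, use $|V^S_{zz'}|\le|y_{z+z'}|+|y_zy_{z'}|$ and the same row-sum bound as before.

The rest of Appendices B and C applies with $s_z=\omega^{[x,z]}$.

For the lower bounds, take $E_x=W_x/2$, so that the planted amplitude is again $3\varepsilon$. When $K=1$, Appendix D uses Fact 1 only through the inequality $\sum_x|\langle v|W_x|v\rangle|^2\le d$, which also holds for Pauli operators. ∎
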